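# Worst-case running time of preference learning and segmentation

Claude

*Autonomous unpublished manuscript*

*Preference Learning and Segmentation* (PLS) asks for $K$ additive value models, on $n$ criteria with $L$ linear pieces each, that together account for $P$ anonymous pairwise comparisons. Auriau, Belahcène, Malherbe and Mousseau proved it NP-hard and proposed an alternating heuristic whose computing time appeared linear in $P$. We study the worst case when $K,n,L$ are fixed and the heuristic runs until its partition is stable. For two linear models and $n\ge4$, the longest run without ties has $\Theta(P^{n-2})$ iterations. For any $K\ge2$ and $n\ge K+4$, the exponent lies between $(K-1)((n-K)L-2)$ and $(K-1)(nL-1)-1$. These lower bounds are unconditional and hold with probability arbitrarily close to one over the initialization. With two more criteria, they hold on noise-free data. Under the Exponential Time Hypothesis, we also show that deciding whether $K$ models explain all comparisons requires time $P^{\Omega(KnL)}$ whenever $2\le K<n$ and $KnL$ exceeds an absolute constant.

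## 1. Introduction and motivation

The UTA method [12] fits an additive piecewise linear value function to the comparisons of one Decision-Maker (DM). Auriau et al. [4] consider comparisons pooled from $K$ unidentified DMs, so that the models and the segmentation must be learned together. They prove NP-completeness for every $K\ge2$, give a mixed-integer formulation, and design a heuristic that alternates between fitting models and reassigning comparisons.

Their hardness proofs let the number of criteria grow. Their applications, in contrast, have few criteria and many comparisons. With $K,n,L$ fixed, whether $K$ models explain the data can be decided in polynomial time, and what matters is the degree of the polynomial.

**Example 1 (A growing sales record):** A retailer fits two weighted sums on eight criteria. The experiments of [4] suggest that the cost of the heuristic grows linearly with the number $P$ of comparisons. Can this be guaranteed? We show that the worst case is $\Theta(P^6)$ iterations.

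**Example 2 (Refining the models):** An analyst keeps six criteria and two clusters, but adds breakpoints as data accumulate. We show that the heuristic can then need $2^{\Omega(P)}$ iterations, even when two additive DMs produced the data without error.

Our main result is that the heuristic can visit nearly as many partitions as additive models are able to induce. The table gives the exponent of $P$ in the worst-case number of iterations, for runs without ties that continue until the partition is stable.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $K=2$, $L=1$, $n\ge4$ | $n-2$ | $n-2$ |
| $K=2$, $n\ge4$ | $(n-2)L$ | $nL-2$ |
| $K\ge3$, $n\ge K+4$ | $(K-1)((n-K)L-2)$ | $(K-1)(nL-1)-1$ |

The ratio of the two bounds is at least $1-(K+2)/n$, so the leading constant of the exponent is determined when $K=o(n)$.

Our second result concerns all exact algorithms. Under the Exponential Time Hypothesis (ETH), their exponent grows in proportion to $KnL$, the number of model parameters. This holds up to $K=n-1$, although the problem becomes trivial at $K=n$ for data without dominance.

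Section 2 situates these results. Section 3 fixes notation and treats exact resolution. Section 4 analyzes the heuristic and uses only Section 3.1. Section 5 lists remaining questions.

## 2. Related Work and Previous Research

### 2.1. Additive models and anonymous preferences

The PLS problem and the heuristic are due to [4], which gives no bound on the number of iterations. A later paper [5] identifies two additive models from anonymous answers to chosen indifference queries. It does not address the cost of fitting a given learning set.

### 2.2. Slow runs of clustering methods

Inaba, Katoh and Imai [11] bound the iterations of $k$-means by counting Voronoi partitions, and our upper bound uses their argument. Arthur and Vassilvitskii [2] obtain superpolynomial runs, including under random seeding. Vattani [17] obtains exponential runs in the plane, and Manthey and van Rhijn [13] do so on the line for the Hartigan–Wong method. These examples use a growing number of clusters and rely on centroid updates. Here the number of clusters is fixed, and each update is a linear program.

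Our construction nests back-and-forth motions on geometrically decreasing scales. This general idea is familiar from long simplex paths [1], and exponentially long transients are also known for symmetric threshold networks [9]. The work specific to PLS is to spend only one model parameter per level of nesting, and to enforce the motion through pairwise comparisons alone.

### 2.3. Lower bounds in fixed dimension

Separating two point sets by two hyperplanes is NP-complete [15]. Under ETH it requires an exponent linear in the dimension [8]. Our bound concerns the product of three parameters, with monotone models and only positive examples. We borrow the encoding of groups of Boolean values as digits of integers from Pătraşcu and Williams [16]. Routing constraints through a small graph is in the spirit of Marx [14].

## 3. The PLS problem with fixed model size

### 3.1. Problem setting

Each criterion has scale $[0,L]$ with breakpoints at the integers. Rescaling all criteria by a common factor changes nothing below. The *piece* $(i,l)$ has weight $w_{i,l}=u_i(l)-u_i(l-1)$, and we write $W_i=\sum_l w_{i,l}$. A *model* is a vector $w\ge0$ of $nL$ weights with sum one.

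A learning set is a list of $P$ comparisons $(x,y)$, with repetitions allowed. The *margin* of a comparison is $u(x)-u(y)$, a linear form in $w$. Its *error* is $\max(0,u(y)-u(x))$. A family of models *explains* a comparison if one of them gives it a nonnegative margin, and *strictly explains* it if that margin is positive. The mixed-integer program of [4] has value zero exactly when $K$ models explain every comparison. A comparison is *without dominance* if each alternative is strictly better on some criterion.

We specify comparisons by their margins. On each criterion $i$, our forms reduce to one of two expressions:

- $-W_i$, realized by $x_i=0$ and $y_i=L$;
- $c\,w_{i,l}$ for a single $l$ and $|c|\le1$, realized by $x_i=l-1+\max(c,0)$ and $y_i=l-1+\max(-c,0)$.

The difference $x_i-y_i$ is $-L$ in the first case and $c$ in the second.

### 3.2. Resolution by enumeration

For fixed $d$, an arrangement of $P$ hyperplanes in $\mathbb R^d$ has $O(P^d)$ faces, and $O(P^{d-1})$ if all hyperplanes contain the origin [6]. A model therefore has $O(P^{nL-1})$ possible sign patterns on the learning set. We can try all patterns for $K-1$ models and seek the last model by linear programming. This decides whether the data can be explained using $O(P^{(K-1)(nL-1)})$ linear programs.

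For $K=1$, one linear program suffices. For $K\ge n$, the models $u(x)=x_i/L$ strictly explain every comparison without dominance.

### 3.3. Problem difficulty

By the sparsification lemma [10], ETH implies that for some $\delta_0>0$, 3-SAT with $C$ clauses cannot be solved in time $O(2^{\delta_0C})$. Let $\tau$ denote the largest bit length of an evaluation.

**Proposition 3.1.** *Assume ETH. There is a constant $c>0$ such that, for all fixed $K,n,L$ with $2\le K<n$ and $KnL\ge1/c$, no algorithm decides in time $P^{cKnL}\tau^{O(1)}$ whether $K$ models explain a learning set. This also holds for strict explanation, and for learning sets without dominance.*

We pass through the following problem.

| ZERO-SUM SELECTION | |
|---|---|
| Input: | a bipartite multigraph, an integer $B\ge2$, and for each edge $e$ a nonempty set $V_e$ of integers in $(-B,B)$ |
| Question: | can one choose $v_e\in V_e$ so that $\sum_{e\ni a}v_e=0$ at every node $a$? |

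Set $K_0=\min(K,\lceil n/2\rceil)$. Let $h=n-K_0$ if $K=K_0$, and $h=n-K_0-1$ otherwise. For $2\le K<n$, we have $K_0\ge\max(2,K/2)$ and $h\ge n/5$. Put $D=hL$.

**Lemma 3.2.** *Fix $K,n,L$ with $2\le K<n$. An instance of ZERO-SUM SELECTION with $K_0$ nodes and maximum degree at most $D$ can be transformed into a learning set without dominance, with $P=O(1+\sum_e|V_e|)$ and $\tau=O(\log B)$, in time $P(\log B)^{O(1)}$. If the instance is positive, $K$ models strictly explain the set. Otherwise no $K$ models explain it.*

*Proof.* Number the nodes $1,\dots,K_0$. Let $\varepsilon_a=1$ for left nodes and $\varepsilon_a=-1$ for right nodes.

*Criteria.* Node $a$ owns criterion $a$. Criteria $K_0+1,\dots,K_0+h$ have $D$ pieces in total. By Kőnig's theorem, a bipartite multigraph of maximum degree at most $D$ has a proper edge colouring with $D$ colours. We can thus give each edge $e$ one of these pieces, $\pi(e)$, so that edges sharing a node get different pieces.

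Define
$$t_a(v)=\frac{B+\varepsilon_av}{2DB}>0,\qquad c_a=\frac{\deg a}{2D}\le\frac12,\qquad \gamma=\frac1{4L},$$
and set $c_a=1/2$ for $K_0<a\le K$. At every node,
$$\sum_{e\ni a}t_a(v_e)=c_a+\frac{\varepsilon_a}{2DB}\sum_{e\ni a}v_e. \tag{1}$$
For a set $S$ of nodes, let $Y_S$ be the sum of $W_k$ over the nodes $k\notin S$, plus $W_n$ if $K>K_0$.

*Preference statements.* For each $a\le K$, include the margin
$$c_aw_{a,1}-\sum_{i\ne a}W_i. \tag{2a}$$
For $K_0<a\le K$ and $l\le L$, include
$$\tfrac12w_{n,1}-\tfrac14w_{a,l}-\sum_{i\notin\{a,n\}}W_i. \tag{2b}$$
For each edge $e$, each endpoint $a$ of $e$, and $l\le L$, include
$$\gamma w_{\pi(e)}-\gamma\Big(\min_{v\in V_e}t_a(v)\Big)w_{a,l}-Y_{\{a\}}. \tag{2c}$$
For each edge $e$ with left end $a$ and right end $b$, and consecutive elements $v<v'$ of $V_e$, include
$$\gamma w_{\pi(e)}-\gamma t_a(v')w_{a,1}-\gamma t_b(v)w_{b,1}-Y_{\{a,b\}}. \tag{2d}$$

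*From a selection to models.* For a node $a$, set $w^a_{a,1}=1/(1+c_a)$ and $w^a_{\pi(e)}=t_a(v_e)w^a_{a,1}$ for $e\ni a$. For $a>K_0$, set $w^a_{a,1}=2/3$ and $w^a_{n,1}=1/3$. All other weights are zero. By (1), these are models, and they explain (2a)–(2c). Statement (2d) is explained by $w^a$ if $v_e\ge v'$, and by $w^b$ if $v_e\le v$.

*From models to a selection.* A model explaining (2a) has $W_a\ge2/3$, so no model explains two of these $K$ statements. Number the models so that $w^a$ explains the one for $a$.

Only $w^a$ can explain (2b). Hence $w^a_{n,1}\ge\frac12\max_lw^a_{a,l}\ge1/(3L)$ for $a>K_0$. It follows that $Y_S(w^k)>\gamma$ for every $k\le K$ outside $S$. So only $w^a$ can explain (2c), and only $w^a$ or $w^b$ can explain (2d).

For $e\ni a$, statements (2c) give $w^a_{\pi(e)}>0$, and then (2a) gives $w^a_{a,1}>0$. Put $\rho_{a,e}=w^a_{\pi(e)}/w^a_{a,1}$. For an edge with left end $a$ and right end $b$, let $v_e$ be the largest $v\in V_e$ with $\rho_{a,e}\ge t_a(v)$. It exists by (2c). We also have $\rho_{b,e}\ge t_b(v_e)$, by (2c) if $v_e=\max V_e$ and by (2d) otherwise.

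Now (2a) gives $\sum_{e\ni a}\rho_{a,e}\le c_a$. By (1), $\varepsilon_a\sum_{e\ni a}v_e\le0$ at every node. These quantities sum to zero, since each edge appears once with each sign. Hence they all vanish.

*Strictness.* All coefficients are multiples of $1/U$, where $U=8LDB$. For a nonempty set of statements, consider the maximum over $w$ of their smallest margin. This is the value of a linear program in $nL+1$ variables. By Cramer's rule, if it is negative, it is at most $-\eta_0$, where $\eta_0=1/((nL+1)!\,U^{nL+2})$.

Add $\eta_0/2$ to the coefficient of the first term of every statement. A set of statements that no single model explained remains so. In the positive case, the explaining model given above has positive weight on that first term, so its margin becomes positive. Each statement now has a positive and a negative coefficient, and is therefore without dominance. □

**Lemma 3.3.** *Fix integers $1\le\kappa\le r$. A 3-SAT formula with $C$ clauses reduces to ZERO-SUM SELECTION with $2\kappa$ nodes, maximum degree at most $3r$, $B=2^{3C}$ and $|V_e|\le2^{6s}$, where $s=\lceil C/(\kappa r)\rceil$. The reduction takes time $2^{6s}C^{O(1)}$.*

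*Proof.* Divide the clauses into $\kappa$ parts, each made of $r$ groups of at most $s$ clauses. Give each occurrence of a variable its own Boolean copy, and join consecutive copies of the same variable by a *link*. Number the links $k=0,1,\dots$. There are fewer than $3C$ links, and at most $6rs$ meet any part.

- *Nodes.* Part $p$ has a left node $a_p$ and a right node $b_p$.
- *Group edges.* Each group of part $p$ gives an edge $a_pb_p$. Every assignment to the copies in the group that satisfies its clauses gives one allowed integer, obtained as follows. A true copy contributes $2^k$ for each link $k$ containing it. The contribution is $-2^k$ instead if the copy is the second end of a link lying entirely in part $p$.
- *Transfer edges.* For each ordered pair $p\ne q$, divide the links between these parts into as few batches of size at most $6s$ as possible. Each batch gives an edge $a_pb_q$, whose allowed integers are all subset sums of the corresponding powers $2^k$.

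A node meets $r$ group edges and at most $r+\kappa$ transfer edges, so its degree is at most $3r$.

The sum at a node has the form $\sum_k\delta_k2^k$, where $\delta_k\in\{-1,0,1\}$ is the net contribution of link $k$, provided transfer edges are counted negatively. We therefore negate the allowed integers of all transfer edges. Such a sum is zero only if every $\delta_k$ is zero.

For a link inside a part, this condition says that its two copies agree. For a link between $p$ and $q$, it says that both copies equal the bit chosen on $a_pb_q$ and the bit chosen on $a_qb_p$. A selection thus exists exactly when the formula is satisfiable. □

*Proof of Proposition 3.1.* Take $c\le1/225$. Since $K<n$, the condition $KnL\ge1/c$ gives $nL>15$, hence $D\ge3$. Let $r=\lfloor D/3\rfloor\ge nL/25$ and $\kappa=\min(\lfloor K_0/2\rfloor,r)\ge K/25$.

Apply Lemma 3.3, add isolated nodes to reach $K_0$, and apply Lemma 3.2. We obtain $P=O(2^{3750C/(KnL)})$ and $\tau=O(C)$. The supposed algorithm then solves 3-SAT in time $2^{3750cC}C^{O(1)}$, which includes the reduction because $cKnL\ge1$. This contradicts ETH when $3750c<\delta_0$. □

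For $K=2$, Lemma 3.2 applied to parallel edges is a linear-size reduction from $k$-SUM with $k=(n-2)L$. For $k\ge3$, an exponent below $\lceil k/2\rceil$ would therefore break the long-standing barrier for $k$-SUM (see [7]).

## 4. Worst case of the heuristic

### 4.1. Algorithm and bounds

The heuristic of [4] has three ingredients.

**Initialization:** Choose $K$ centers among the vectors $x-y$ by $k$-means++ [3]. The first is uniform. Each later one is drawn with probability proportional to its squared distance from the nearest chosen center. Every comparison then joins its nearest center.

**Update:** For each cluster, compute a model minimizing its total error.

**Assignment:** Give each comparison to the model with the largest margin.

An *iteration* is an update followed by an assignment, and the run ends when the partition is unchanged. A run is *without ties* if every assignment is uniquely determined and every update has a unique optimal model for each cluster. Such a run does not depend on the linear programming solver.

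**Proposition 4.1.** *For fixed $K\ge2$, $n\ge3$ and $L$, a run without ties has $O(P^{(K-1)(nL-1)-1})$ iterations.*

*Proof.* Neither step increases the total error. If two successive updates give the same total error, the earlier models were still optimal. By uniqueness they are unchanged, and the run ends. The error after an update depends only on the partition, so no partition recurs before the end.

An assignment is determined by the signs of $P\binom K2$ linear forms in $(w^1-w^K,\dots,w^{K-1}-w^K)$. This vector lies in a linear space of dimension $(K-1)(nL-1)$. The count for hyperplanes through the origin in Section 3.2 gives the bound. □

**Proposition 4.2.** *Suppose that either*

- *$K=2$, $n\ge4$ and $G=(n-2)L$, or*
- *$K\ge3$, $n\ge K+4$ and $G=(K-1)((n-K)L-2)$.*

*For every integer $m\ge2$ and $\delta\in(0,1)$, there is $P_0=O(K^3n^2Lm/\delta)$ with the following property. For every $P\ge P_0$, there is a learning set of size $P$ on which, with probability at least $1-\delta$, the run is without ties and has at least $m^G$ iterations. Its evaluations have $O(G\log m)$ bits.*

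For fixed $K,n,L,\delta$, we can take $m$ proportional to $P$ and obtain $\Omega(P^G)$ iterations. In one case the two propositions match exactly.

**Corollary 4.3.** *For $K=2$, $L=1$ and fixed $n\ge4$, the longest run without ties on $P$ comparisons has $\Theta(P^{n-2})$ iterations.*

To prove Proposition 4.2, we describe a slow counter, express its steps as optimization problems, and encode these problems by comparisons.

### 4.2. A train of gears

Let $N=2m+1$. There are $G$ *gears*, with positions $z_g\in\{0,\dots,N\}$. The positions form *cells* $\{2j,2j+1\}$ for $j=0,\dots,m$. The *target* of gear 1 is $N$. The target of gear $g+1$ is $N$ when gear $g$ is in a cell with even index $j$, and $0$ otherwise.

At each step, all gears simultaneously move one unit towards their targets, with two exceptions. A gear at its target stays there. A gear $g<G$ also stays if its move would change its cell and gear $g+1$ is not at its target.

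**Lemma 4.4.** *From $z=0$, the train makes at least $m^G$ steps before reaching a fixed state.*

*Proof.* The target of gear $g+1$ changes exactly when gear $g$ changes cell. During such a step, gear $g+1$ rests at its old target, and its new target is the opposite end. Each gear thus performs successive sweeps from one end to the other.

Gear 1 makes one sweep, and each sweep of gear $g$ starts $m$ further sweeps of gear $g+1$. The process is therefore finite. All sweeps are completed, because the last gear that is away from its target always moves. Gear $G$ makes at least $m^{G-1}$ sweeps of $N$ steps each. □

Let $A_g=(4N)^{G-g+1}$. For a given $g$, abbreviate $A=A_g$ and $A'=A_{g+1}$. Let $d_j=N-z_{g+1}$ for even $j$ and $d_j=z_{g+1}$ for odd $j$. For $g=G$, set $A'=0$ and $d_j=0$ instead. The *rules* of gear $g$ are the affine functions
$$\begin{aligned}
F^0&=\tfrac32A(z_g+1),\\
F^1_j&=A(z_g-2j)+d_j-\tfrac12 &&(0\le j\le m),\\
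F^2_j&=A(z_g-2j-1)-d_j+\tfrac12 &&(0\le j\le m),\\
F^3_j&=A(2z_g-4j+1)+3(-1)^jA'z_{g+1} &&(1\le j\le m).
\end{aligned}$$
A rule is *active* at a state if it is positive there. Note that $|d_j-\frac12|<A$ and $3A'N\le3A/4$. At every state, every rule has absolute value at least $1/2$.

Let $\theta(t)=t+2\sum_{i=1}^{N-1}\max(0,t-i)$. This function has slope $2i+1$ on $[i,i+1]$.

**Lemma 4.5.** *Let $z^*$ be a state and $z^+$ its successor. Define*
$$E(z)=\sum_gA_g\theta(z_g)-\sum_{F\text{ active at }z^*}F(z).$$
*Then $E(z)\ge E(z^+)+\|z-z^+\|_1$ for all $z\in[0,N]^G$.*

*Proof.* Let $z^*_g=c$ lie in cell $j$. Set $\beta_g=1$ if $g<G$ and gear $g+1$ is away from its target, and $\beta_g=0$ otherwise. The active rules of gear $g$ are:

- $F^0$, all $F^1_i$ and $F^2_i$ with $i<j$, and all $F^3_i$ with $i\le j$;
- if $c=2j$, the rule $F^1_j$ when $\beta_g=1$;
- if $c=2j+1$, the rule $F^1_j$, and also $F^2_j$ when $\beta_g=0$.

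In their sum, the coefficients of $z_g$ and $z_{g+1}$ are respectively
$$A\big(\tfrac32+2c+(-1)^c\beta_g\big)\qquad\text{and}\qquad \tfrac32A'\big((-1)^j-1\big)-(-1)^j\beta_g.$$
Let $\sigma_g=1$ if the target of gear $g$ is $N$, and $\sigma_g=-1$ otherwise. Put $\beta_0=0$. Summing over the active rules of all gears, the coefficient of $z_g$ is $A_g(2c+\varphi_g)$, where
$$\varphi_g=\sigma_g\Big(\frac32-\frac{\beta_{g-1}}{A_g}\Big)+(-1)^c\beta_g.$$

Thus $E$ is a sum of functions of one variable, and its slope in $z_g$ on $[i,i+1]$ is $A_g(2(i-c)+1-\varphi_g)$. Since $A_g\ge4$, we have three cases. In each, the minimizer is clipped to $[0,N]$.

| Situation | Range of $\sigma_g\varphi_g$ | Minimizer |
|---|---|---|
| $\beta_g=0$ | $[5/4,\,3/2]$ | $c+\sigma_g$ |
| $\beta_g=1$, $(-1)^c=\sigma_g$ (move within the cell) | $[9/4,\,5/2]$ | $c+\sigma_g$ |
| $\beta_g=1$, $(-1)^c=-\sigma_g$ (move out of the cell) | $[1/4,\,1/2]$ | $c$ |

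The minimizer is always $z_g^+$, and all slopes have absolute value at least $A_g/4\ge1$. □

### 4.3. The learning set

**Criteria.** Criterion $a\le K$ is the *anchor* of model $a$. Let $Z_a$ be the sum of $W_k$ over the anchors $k\ne a$, and let $Z_{a,b}$ be the sum over the anchors $k\notin\{a,b\}$.

The other $h=n-K$ criteria have $D=hL$ pieces. List them as $\pi_1,\dots,\pi_D$, cycling through these criteria. Each gear $g$ receives a model and a piece $\pi(g)$.

- Model $K$ has no gear.
- If $K=2$, model 1 has all the gears, on $\pi_1,\dots,\pi_D$.
- If $K\ge3$, models $1,\dots,K-1$ receive $D-2$ consecutive gears each, in order. Odd models use $\pi_1,\pi_3,\pi_4,\dots,\pi_{D-2},\pi_D$, that is, all pieces except $\pi_2$ and $\pi_{D-1}$. Even models use $\pi_2,\dots,\pi_{D-1}$.

Consecutive gears lie on different criteria. Indeed, their piece indices differ modulo $h$ by 1 when $K=2$, where $h\ge2$, and by 1, 2 or 3 when $K\ge3$, where $h\ge4$. Moreover, if consecutive gears belong to different models, neither model uses the piece of the other gear.

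**Encoding positions.** Let $\lambda>0$ be a constant fixed below. Real positions $z_g\in[0,N]$ for the gears of model $a$ are encoded by
$$w_{a,1}=\frac1{1+\lambda\sum_gz_g},\qquad w_{\pi(g)}=\lambda z_gw_{a,1},$$
with all other weights zero. Let $Q_a$ be the set of these models. For an affine function $f=f_0+\sum_gf_gz_g$ of the gears of $a$, define
$$[f]_a=f_0w_{a,1}+\lambda^{-1}\sum_gf_gw_{\pi(g)}.$$
On $Q_a$, this linear form equals $w_{a,1}f(z)$.

Consider a rule $F$ of a gear of model $a$. If $F$ involves a gear of another model $b$, let $f'$ be the linear term in that gear. Otherwise let $b=K$ and $f'=0$. Write $F=f+f'$, and call $a$ and $b$ the *first* and *second* models of $F$. Choose an integer $\Gamma=O(A_1N)$ exceeding all $|f|$ and $|f'|$ on $[0,N]^G$.

**Preference statements.** There are four families.

1. *Frame statements of model $a$* have margin $\psi/10-Z_a$, for the following forms $\psi$:
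   - $\psi=0$, repeated at least $T$ times (the *seeds* of $a$);
   - $\psi=-w_\pi$, for every piece $\pi\ne(a,1)$ that is not on another anchor and carries no gear of $a$;
   - $\psi=\lambda Nw_{a,1}-w_{\pi(g)}$, for every gear $g$ of $a$.
2. *Cost statements of model $a$*, for each of its gears $g$, have margins $\mu[-A_gz_g]_a-Z_a$ and $\mu[2A_g(i-z_g)]_a-Z_a$ for $1\le i<N$.
3. Each rule gives a *compensation statement of its second model $b$*, with margin $\mu[f'-\Gamma]_b-Z_b$.
4. Each rule gives a *switch*, with margin
$$\mu\big([f-\Gamma]_a+[-f'-\Gamma]_b\big)-Z_{a,b}.$$

By the placement of the gears, the margin of a switch equals
$$\mu w_{a,1}(f-\Gamma)\ \text{ on }Q_a,\qquad \mu w_{b,1}(-f'-\Gamma)\ \text{ on }Q_b. \tag{3}$$

**Constants.** There are $R=G(3m+3)$ rules. Set
$$\bar E=GA_1N^2+4\Gamma R,\qquad \lambda=\frac1{\bar E+8\Gamma GN}.$$
Each statement of families 2–4 has the form $\mu\psi-Z$. Let $\Lambda$ be the sum, over these statements, of the largest absolute coefficient of $\psi$, and set $\mu=1/(40\Lambda)$. Let $S=O(KnLm)$ be the number of statements other than seeds, and set $T=\lceil2nKS/\delta\rceil$.

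Outside the terms $Z$, all coefficients have absolute value at most $1/10$. All margins therefore have the shape required in Section 3.1, with $O(G\log m)$ bits per number. We take $P_0=KT+S$ and reach any larger size by adding seeds.

### 4.4. Analysis of the run

For a state $z$, define the partition $\Pi(z)$ as follows. Statements of families 1–3 go to their own model. A switch goes to its first model if its rule is active at $z$, and to its second model otherwise.

*Proof of Proposition 4.2.* We establish three claims.

**Claim 1.** *With probability at least $1-\delta$, the initial partition is $\Pi(0)$, up to the names of the clusters.*

All squared distances are at most $4nL^2$. Seeds of one model coincide, and seeds of different models are at squared distance $2L^2$.

The first center fails to be a seed with probability at most $S/T$. Suppose that the centers drawn so far are seeds of distinct models. The next center fails to be a seed of a new model with probability at most $4nL^2S/(2L^2T)=2nS/T$. By a union bound, we obtain one seed of each model with probability at least $1-\delta$.

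The center of model $a$ is then $Le_a-L\sum_{k\le K}e_k$, where the $e_k$ are unit vectors. A difference vector $v$ therefore joins the model $a$ with the largest coordinate $v_a$.

For a statement of model $a$, we have $v_a\ge-1/10$, and every other anchor coordinate is $-L$. For a switch, only its two models $a,b$ compete, and $v_a-v_b=\mu F(0)\ne0$. This gives $\Pi(0)$.

**Claim 2.** *The update on $\Pi(z^*)$ has a unique solution, which encodes the successor $z^+$.*

Fix a cluster $a$. We first show that its optimal models lie in $Q_a$. For a model $w$, let $\xi$ be the total weight outside $(a,1)$ and the gear pieces of $a$, plus the excesses $\max(0,w_{\pi(g)}-\lambda Nw_{a,1})$ on those gear pieces. Moving all this weight to $(a,1)$ gives a model $\bar w\in Q_a$ with $\|w-\bar w\|_1=2\xi$.

The frame statements have total error at least $\xi/10$ at $w$, and zero at $\bar w$. Every other statement in the cluster has margin $\mu\psi-Z$, with $Z(w)\ge0=Z(\bar w)$. Their total error at $\bar w$ thus exceeds that at $w$ by at most $2\mu\Lambda\xi=\xi/20$. Hence
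$$\operatorname{error}(w)\ge\operatorname{error}(\bar w)+\xi/20, \tag{4}$$
and an optimal model has $\xi=0$.

On $Q_a$, write the error as $\mu w_{a,1}E_a(z)$. By the definitions and (3), the contributions to $E_a$ are as follows.

- The cost statements of gear $g$ contribute $A_g\theta(z_g)$.
- A rule with first model $a$ contributes $\Gamma-f$ if it is active, and nothing otherwise.
- A rule with second model $a$ contributes $\Gamma-f'$ if it is active, and $(\Gamma-f')+(\Gamma+f')=2\Gamma$ otherwise.

So $0\le E_a\le\bar E$, and up to a constant, $E_a$ is the part of the function $E$ of Lemma 4.5 that depends on the gears of $a$. Restrict all vectors to these gears. For $z\ne z^+$, that lemma gives
$$E_a(z)\Big(1+\lambda\sum_gz^+_g\Big)-E_a(z^+)\Big(1+\lambda\sum_gz_g\Big)\ge(1-\lambda\bar E)\,\|z-z^+\|_1>0.$$
The error $\mu E_a(z)/(1+\lambda\sum_gz_g)$ is therefore minimized only at $z^+$. For $a=K$, the set $Q_K$ is a single point.

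**Claim 3.** *If the models encode a state $z$, the assignment produces $\Pi(z)$ without ties.*

Each model satisfies $w^a_{a,1}\ge1-\lambda GN\ge1/2$. A statement of model $a$ has margin at least $-1/10$ under $w^a$, and at most $1/10-1/2$ under any other model. Likewise, a switch can go only to one of its two models.

By (3), the difference between its margins under these two models is $\mu(F(z)+\zeta)$, with $|\zeta|\le4\Gamma\lambda GN<1/2$. Since $|F(z)|\ge1/2$, this difference has the sign of $F(z)$. The claim follows.

Together, the claims show that the heuristic follows the train from $z=0$, one step per iteration. It remains to exclude an early stop. If $\Pi(z)=\Pi(z^+)$, these two states have the same active rules. By Lemma 4.5 they have the same successor, so $z^+$ is fixed. The heuristic thus continues until the train has stopped, and Lemma 4.4 gives at least $m^G$ iterations. □

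### 4.5. Noise-free data

The learning set above contains dominated pairs, which could be removed in preprocessing. Two more criteria eliminate them, and also eliminate all noise.

**Proposition 4.6.** *Under the hypotheses of Proposition 4.2, its conclusion holds on $n+2$ criteria for a learning set without dominance that two models strictly explain. The evaluations have $O(G\log m+\log P)$ bits.*

*Proof.* Repeat the construction with two additional criteria $s,s'$ that carry no gear. Their pieces receive frame statements with $\psi=-w_\pi$, like all unused pieces, and $T$ is computed with $n+2$ in place of $n$.

Let $\eta=1/(100P)$. Add $\eta w_{s',1}$ to every margin that involves criterion $s$, and add $\eta w_{s,1}$ to every other margin. The two models with $w_{s,1}=1$ and $w_{s',1}=1$ strictly explain the resulting set. Every margin has a positive coefficient and a negative anchor coefficient, so there is no dominance.

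All seeds are translated by the same vector, and no anchor coordinate changes. Claim 1 therefore holds as before. The added terms vanish on every $Q_a$, which preserves Claim 3 and the minimization over $Q_a$.

Elsewhere, the added terms change the error of a cluster by at most $P\eta(w_{s,1}+w_{s',1})\le\xi/100$. Inequality (4) thus holds with $\xi/25$ in place of $\xi/20$, and Claim 2 follows. □

Taking $K=2$, $n=4$, $m=2$ and a fixed $\delta$ gives Example 2. There are six criteria, $P=O(L)$ noise-free comparisons, and at least $4^L$ iterations with probability at least $1-\delta$.

## 5. Conclusion

The nearly linear behavior observed in [4] cannot become a worst-case guarantee for the heuristic run to convergence. For runs without ties, counting partitions gives the exact order of growth with two linear models, and the correct leading constant in the exponent when $K=o(n)$. Under ETH, exact algorithms can improve on the exponent of enumeration by at most a constant factor, for $2\le K<n$ and $KnL$ large enough.

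Several questions remain. Our examples use finely tuned evaluations, so a smoothed analysis might account for the experiments. They also move few comparisons per iteration, and therefore give no lower bound for the optional early stopping rule of [4], which gives up stability of the partition. Finally, the exact exponent of the heuristic is undetermined when $K>2$ or $L>1$, as is the best constant in Proposition 3.1.
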